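\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Can One Identity Yield the Whittle's Index for Age-of-Information with Bernoulli Arrivals and Reliable Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many terminals report their status over one channel, the Whittle's index gives a practical scheduling rule for keeping the age-of-information (AoI) small. For Bernoulli arrivals, one-packet buffers and a reliable channel, Jiang, Krishnamachari, Zhou and Niu obtained a closed-form index from a threshold theorem for a two-dimensional Markov decision process. In this paper, we give a short, self-contained proof of that theorem in its exact form, for every positive arrival rate and every nonnegative transmission cost. We write the differential cost-to-go function as one formula valid in all states. A single substitution then verifies the Bellman equation and identifies every minimizing action, and indexability and the index follow directly. The original conference statement treats the thresholds as real numbers. We show that its policy is average-cost optimal for every positive transmission cost, whereas its value for the optimal cost is exact only when its first threshold is an integer. We also show that the published index needs an explicit correction of at most $1/8$.
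\end{abstract}

\section{Introduction}
A controller that acts on sensor reports needs those reports to be recent. The age-of-information (AoI) \cite{kaul12} measures this requirement: it is the time elapsed since the generation of the newest report that the controller holds. When several terminals share a channel, minimizing the average AoI is a restless multi-armed bandit problem. Whittle's approach \cite{whittle88} to such a problem charges a price for each use of the channel, solves the resulting Markov decision process (MDP) for a single terminal, and ranks the terminals by the price that each is willing to pay.

Jiang \emph{et al.} \cite{jiang18} carried out this program for a reliable channel and terminals that receive packets by a Bernoulli process and buffer the latest one. Their main result \cite[Theorem 1]{jiang18} solves the single-terminal MDP. The state consists of the age $a$ of the latest packet and the AoI reduction $d$ that its delivery would bring, and the solution is to transmit when $d$ reaches an explicit threshold $D_a$.

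In this paper, we prove the theorem by observing that, with arrival rate $\lambda>0$, the differential cost-to-go function can be written through the thresholds themselves:
\begin{equation}
\label{f}
 f(a,d)=\frac{a+\min\{d,D_a\}+D_{a+d}}{\lambda}.
\end{equation}
Substituting \eqref{f} into the Bellman equation gives one identity, from which the excess cost of each action and its sign can be read off. No structure of the optimal policy is assumed, no recursion is solved, and no existence theorem for average-cost MDPs is used.

The statement needs one qualification. The thresholds in \cite{jiang18} are generated by the root of a quadratic equation, and the optimal cost stated there is incorrect unless this root is an integer. We prove the exact theorem for all nonnegative prices. It is the form given in the journal version \cite{sun20}, and it coincides with the statement of \cite{jiang18} for integer roots. Section \ref{sec_real} settles the statement of \cite{jiang18} for the other roots. The random access protocol of \cite{jiang18} is outside our scope.

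\subsection{Related Work}
Kadota \emph{et al.} \cite{kadota16} introduced the Whittle's index to AoI scheduling, with deterministic arrivals. Hsu \cite{hsu18} treated Bernoulli arrivals without a buffer, and Ni\~no-Mora \cite{nino23} extended the no-buffer results to unreliable channels and general costs. In the no-buffer models a single threshold describes the policy.

For the buffered model, the proof in \cite{jiang18} postulates monotone thresholds and a monotone cost-to-go function. It solves a recursion for large $a$, and shows by induction that $f$ depends only on $a+d$ in the idle states. It then examines four families of boundary states, and finally checks the two postulates. Sun \emph{et al.} \cite{sun20} also start from an assumed threshold structure. The exact statement with integer thresholds is due to them, although they retain the index formula of \cite{jiang18}. Tang \emph{et al.} \cite{tang21} consider a wider model, with general costs and unreliable channels. They justify a three-case expression for $f$ region by region, check its monotonicity within and across the regions, and find the thresholds by imposing an exact tie at $(a,D_a)$. In the present model this leads back to the quadratic equation of \cite{jiang18}.

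Like these three works, we exhibit a solution of the Bellman equation. Our contribution is the form \eqref{f}, which makes the region-by-region analysis unnecessary. The telescoping and stopping arguments that then give optimality and uniqueness are standard (cf. \cite{puterman94}), and we include them in full.

\section{System Model and Problem Formulation}
We use the model of \cite{jiang18}. Time is slotted, and in each slot at most one of $N$ terminals transmits, without error. The goal is a small long-time average AoI. Since the index of a terminal depends on that terminal alone, we describe only one.

\subsection{Status Update Process}
At the end of each slot a packet arrives with probability $\lambda\in(0,1]$, independently of the past, and replaces the buffered packet. The state $s=(a,d)$ is a pair of integers. Here $a\ge1$ is the age of the latest packet, and $a+d$, with $d\ge0$, is the AoI before the decision.

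If the terminal idles ($u=0$), the AoI in the slot is $a+d$. The next state is $(1,a+d)$ if a packet arrives and $(a+1,d)$ otherwise. If the terminal is scheduled ($u=1$), then $d$ is first reset to zero, and the slot continues as an idle slot in state $(a,0)$.

\section{Decoupled Model and Index Policy}
In this section, we formulate the single-terminal MDP, state its solution and deduce the index. We write $y^+=\max\{y,0\}$ and $y\wedge z=\min\{y,z\}$, and $\{y\}$ denotes the fractional part of $y$.

\subsection{MDP-Based Problem Formulation}
Each transmission is charged an auxiliary cost $m\ge0$, so that slot $t$ costs
\begin{equation*}
 c(t)=a(t)+d(t)(1-u(t))+mu(t).
\end{equation*}
We minimize $\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb{E}[c(t)]$ over all policies, including randomized and history-dependent ones. The Bellman equation for a pair $(J,f)$ is
\begin{equation}
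\label{bell}
 f(a,d)+J=\min\{\mu_0(a,d),\mu_1(a,d)\},
\end{equation}
where the terms for idling and scheduling are
\begin{align*}
 \mu_0(a,d)&=a+d+(1-\lambda)f(a+1,d)+\lambda f(1,a+d),\\
 \mu_1(a,d)&=m+\mu_0(a,0).
\end{align*}
We call a solution \emph{regular} if $|f(a,d)|\le Ca$ for some constant $C$. This excludes the solutions that grow exponentially in $a$, which are also discarded in \cite{jiang18}. An action is \emph{optimal in a state} if it attains the minimum in \eqref{bell} for a regular solution. By part (iii) below, the choice of solution does not matter.

\subsection{Decoupled Model}
For $y\ge0$, define
\begin{equation*}
 \Phi(y)=\frac y\lambda+\sum_{k\ge1}(y-k)^+,\quad
 q(y)=\frac{y^2}2+\Big(\frac1\lambda-\frac12\Big)y.
\end{equation*}
Both are increasing bijections of $[0,\infty)$. The sum equals $ny-n(n+1)/2$ with $n=\lfloor y\rfloor$, and hence
\begin{equation}
\label{interp}
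 \Phi(y)=q(y)+\tfrac12\{y\}(1-\{y\}).
\end{equation}
Thus $\Phi$ is the quadratic $q$ of \cite{jiang18}, interpolated linearly between the integers.

\begin{theorem}
\label{thm1}
Let $\lambda\in(0,1]$ and $m\ge0$. Let $\beta\ge0$ solve $\Phi(\beta)=m$, and put $\hat J^*=\frac1\lambda+\beta$ and
\begin{align}
 D_a&=\beta+\lambda\sum_{k=1}^{a-1}(\beta-k)^+ \label{D}\\
 &=\begin{cases}
 (1-\lambda+a\lambda)\beta-\lambda\frac{(a-1)a}{2}, & \text{if } 1\le a<\beta;\\
 \lambda m, & \text{if } a\ge\beta.
 \end{cases}\label{Dcases}
\end{align}
\begin{enumerate}
\item[(i)] With $f$ given by \eqref{f}, $(\hat J^*,f)$ is a regular solution of \eqref{bell}. Scheduling attains the minimum if and only if $d\ge D_a$, and idling does so if and only if $d\le D_a$.
\item[(ii)] The policy $\pi_{\mathsf D}$ that schedules exactly when $d\ge D_a$ is average-cost optimal among all policies, from every initial state. Its average cost is $\hat J^*$.
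\item[(iii)] Every regular solution of \eqref{bell} has the form $(\hat J^*,f+\text{constant})$. $\hfill\square$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We compute $\mu_0$ from \eqref{f}, for all states at once. The case $d=0$ of the result gives $\mu_1$. Appendix \ref{app1} contains the computation and the remaining two steps.
\end{IEEEproof}

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 1]{sun20}. The integer thresholds there are $\lceil D_a\rceil$, which define the same policy. With $n=\lceil\beta\rceil$, the equation $\Phi(\beta)=m$ reads
\begin{equation*}
 m=\Big(n-1+\frac1\lambda\Big)\beta-\frac{n(n-1)}2,
\end{equation*}
and substituting $\beta=\hat J^*-1/\lambda$ gives their equation for $\hat J^*$. The normalization $f(1,0)=0$ of \cite{jiang18,sun20} is obtained by subtracting $(1+\beta)/\lambda$ from \eqref{f}. $\hfill\square$
\end{remark}

\begin{remark}
Formula \eqref{f} says that a packet is either sent now or may as well be discarded. It equals $m+f(a,0)$ when $d\ge D_a$ and $f(a+d,0)$ when $d\le D_a$. These two properties were found in \cite[Propositions 1 and 2]{jiang18} under the postulates made there, and they suggested \eqref{f}. Our proof does not rely on them. $\hfill\square$
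\end{remark}

\begin{defi}[Indexability]
Let $\Pi_m$ be the set of states in which idling is the only optimal action at cost $m$. The model is indexable if $\Pi_0=\emptyset$, the sets $\Pi_m$ are nondecreasing in $m$, and their union is the whole state space. The index of a state is the least $m\ge0$ at which both actions are optimal in it.
\end{defi}

\begin{theorem}[Indexability]
\label{thm2}
The decoupled model is indexable for every $\lambda\in(0,1]$. $\hfill\square$
\end{theorem}

\begin{theorem}[Whittle's Index]
\label{thm3}
For $\lambda\in(0,1]$, the index of state $(a,d)$ is
\begin{equation}
\label{index}
 m(a,d)=\begin{cases}
 \Phi(x), & \text{if } d>\frac\lambda2a^2+\left(1-\frac\lambda2\right)a;\\
 d/\lambda, & \text{otherwise,}
 \end{cases}
\end{equation}
where
\begin{equation*}
 x=\frac{d+\lambda a(a-1)/2}{1-\lambda+a\lambda}.\quad\square
\end{equation*}
\end{theorem}
\begin{IEEEproof}
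Both theorems follow by inverting the map $m\mapsto D_a$, as shown in Appendix \ref{app2}.
\end{IEEEproof}

\begin{remark}
\label{rem_index}
The index stated in \cite{jiang18,sun20} is \eqref{index} with $q(x)$ in place of $\Phi(x)$. By \eqref{interp}, it is exact in the second case of \eqref{index} and whenever $x$ is an integer, which includes all states with $a=1$. Otherwise it is too small by $\frac12\{x\}(1-\{x\})\le\frac18$. For example, with $\lambda=\frac12$ the state $(2,3)$ has $x=\frac73$ and index $\frac{19}{3}$, whereas $q(x)=\frac{56}{9}$. $\hfill\square$
\end{remark}

\section{Thresholds from the Quadratic Equation}
\label{sec_real}
The proofs of Theorems \ref{thm1}--\ref{thm3} do not use this section, which compares Theorem \ref{thm1} with the literal statement of \cite[Theorem 1]{jiang18}. That statement uses the positive root $\bar\beta$ of $q(\bar\beta)=m$. Its thresholds are $\bar D_1=\bar\beta$ and, for $a\ge2$, the numbers $\bar D_a$ given by \eqref{Dcases} with $\bar\beta$ in place of $\beta$. Its value for the optimal cost is $1/\lambda+\bar\beta$.

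\begin{prop}
\label{prop1}
Let $\lambda\in(0,1]$ and $m>0$.
\begin{enumerate}
\item[(i)] We have $0\le\bar\beta-\beta\le\lambda/8$, and $\bar\beta=\beta$ if and only if $\bar\beta$ is an integer.
\item[(ii)] The policy that schedules exactly when $d\ge\bar D_a$ is average-cost optimal from every initial state. $\hfill\square$
\end{enumerate}
\end{prop}
\begin{IEEEproof}
The proof is given in Appendix \ref{app3}.
\end{IEEEproof}

Hence the statement of \cite{jiang18} holds as printed when $\bar\beta$ is an integer. For every other $\bar\beta$ its policy remains average-cost optimal, but its value for the cost is too large. For instance, $\lambda=1$ and $m=\frac38$ give $1/\lambda+\bar\beta=\frac32$, while transmitting in every slot costs only $\frac{11}{8}$. The thresholds $\bar D_a$ can also select an action that does not attain the minimum in \eqref{bell}. The proof of (ii) shows that this happens only before the first arrival. It therefore leaves the average cost unchanged, although it affects the index as in Remark \ref{rem_index}.

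\section{Conclusions}
For Bernoulli arrivals, a one-packet buffer, a reliable channel and linear AoI cost, the question in the title has a positive answer. The identity \eqref{key} solves the Bellman equation of the decoupled model, and the optimal thresholds, the optimal cost, indexability and the exact index follow from it. We do not know whether a formula as simple as \eqref{f} exists for unreliable channels, where a transmission no longer resets $d$ with certainty.

\appendices
\section{Proof for Theorem \ref{thm1}}
\label{app1}
We take \eqref{D} as the definition of $D_a$. It is a partial sum of the series $\lambda m=\beta+\lambda\sum_{k\ge1}(\beta-k)^+$, whose terms vanish for $k\ge\beta$. This gives \eqref{Dcases}, and in particular
\begin{equation}
\label{mono}
 \beta=D_1\le D_2\le\dots\le\lambda m,\quad D_h=\lambda m\ \text{ for } h\ge\beta.
\end{equation}
Since $(\beta-h)^++(h\wedge\beta)=\beta$, it also gives
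\begin{equation}
\label{step}
 D_{h+1}+\lambda(h\wedge\beta)=D_h+\lambda\beta.
\end{equation}

\emph{Part (i).} The function $f$ satisfies $0<f(a,d)\le a/\lambda+2m$, so it has the required growth. Put $h=a+d$. By \eqref{f}, \eqref{step} and $\lambda\hat J^*=1+\lambda\beta$,
\begin{align}
 \lambda\mu_0
 &=\lambda h+(1-\lambda)\big[a+1+(d\wedge D_{a+1})+D_{h+1}\big]\nonumber\\
 &\qquad+\lambda\big[1+(h\wedge\beta)+D_{h+1}\big]\nonumber\\
 &=\lambda\hat J^*+a+D_h+\lambda d+(1-\lambda)(d\wedge D_{a+1}).
 \label{key}
\end{align}
The case $d=0$ yields $\lambda\mu_1=\lambda\hat J^*+a+D_a+\lambda m$. Subtracting $\lambda\hat J^*+\lambda f(a,d)$ from both expressions, we obtain
\begin{align}
 \lambda(\mu_0-\hat J^*-f)&=\lambda d+(1-\lambda)(d\wedge D_{a+1})\nonumber\\
 &\qquad-(d\wedge D_a),\label{gap0}\\
 \lambda(\mu_1-\hat J^*-f)&=(D_a-d)^++(\lambda m-D_h).\label{gap1}
\end{align}
Now apply \eqref{mono}. The right side of \eqref{gap0} is zero if $d\le D_a$, and is at least $\lambda(d-D_a)>0$ otherwise. The right side of \eqref{gap1} is positive if $d<D_a$. It is zero if $d\ge D_a$, because then $h\ge d\ge\beta$. This proves (i).

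\emph{Part (ii).} Let $(J,f)$ be any regular solution. Under any policy, \eqref{bell} gives
\begin{equation*}
 \mathbb{E}[c(t)]\ge J+\mathbb{E}[f(s(t))]-\mathbb{E}[f(s(t+1))],
\end{equation*}
and therefore
\begin{equation}
\label{tele}
 \sum_{t=1}^{\tau}\mathbb{E}[c(t)]\ge\tau J+f(s(1))-\mathbb{E}[f(s(\tau+1))].
\end{equation}
Equality holds if the policy always attains the minimum in \eqref{bell}. Whatever the actions, $\mathbb{E}[a(t+1)]=1+(1-\lambda)\mathbb{E}[a(t)]$, so $\mathbb{E}[a(t)]\le\max\{a(1),1/\lambda\}$. By regularity, the last term of \eqref{tele} is bounded in $\tau$. Dividing by $\tau$ shows that $J$ is the optimal average cost and that every minimizing policy achieves it. Together with (i), this proves (ii).

\emph{Part (iii).} Let $(J_1,f_1)$ and $(J_2,f_2)$ be regular solutions. We have just shown that $J_1=J_2$. Put $e=f_1-f_2$, and run a deterministic stationary policy that attains the minimum for $f_1$, from an arbitrary state $s(1)$. Subtracting the Bellman inequality for $f_2$ from the equality for $f_1$ shows that $e(s(t))$ is a supermartingale.

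By regularity of $f_1$, $\mu_0(1,d)\to\infty$ as $d\to\infty$, while $\mu_1(1,d)$ is constant. Hence there is an integer $K\ge1$ such that the policy schedules in $(1,d)$ for all $d\ge K$. During a run of consecutive arrivals we have $a=1$ and $d\ge1$, and each idle slot raises $d$ by one. So $K+1$ consecutive arrivals force a transmission with $a=1$ followed by an arrival, which leads to state $(1,1)$. Disjoint blocks of $K+1$ slots are such runs independently with probability $\lambda^{K+1}$, so the hitting time $\sigma$ of $(1,1)$ has finite mean.

Up to time $\sigma$, $|e(s(t))|$ is at most a constant times $a(1)+\sigma$. Optional stopping and dominated convergence give $e(s(1))\ge e(1,1)$. Exchanging $f_1$ and $f_2$ gives the reverse inequality, so $e$ is constant. $\hfill\blacksquare$

\section{Proof for Theorems \ref{thm2} and \ref{thm3}}
\label{app2}
By \eqref{D}, $\beta\mapsto D_a$ is an increasing bijection of $[0,\infty)$ for each $a$, and hence so is $m\mapsto D_a$. By Theorem \ref{thm1}, $\Pi_m=\{(a,d):d<D_a\}$. Theorem \ref{thm2} follows.

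Both actions are optimal in $(a,d)$ exactly at the unique $m$ with $D_a=d$. At $\beta=a$, \eqref{D} equals $\frac\lambda2a^2+(1-\frac\lambda2)a$. If $d$ exceeds this value, the solution has $\beta>a$. The first case of \eqref{Dcases} then gives $\beta=x$, that is, $m=\Phi(x)$. Otherwise $\beta\le a$, and the second case gives $\lambda m=d$. $\hfill\blacksquare$

\section{Proof for Proposition \ref{prop1}}
\label{app3}
By \eqref{interp}, $\Phi(\bar\beta)-\Phi(\beta)=\frac12\{\bar\beta\}(1-\{\bar\beta\})$. This lies in $[0,\frac18]$ and vanishes exactly when $\bar\beta$ is an integer. All slopes of $\Phi$ are at least $1/\lambda$, which proves (i).

The increasing functions $q$ and $\Phi$ agree on the integers, so $\beta$ and $\bar\beta$ have the same ceiling $n\ge1$. Each $\bar D_a$ is either $\lambda m$ or at least $\bar\beta$. Thus all $\bar D_a$, like all $D_a$, are at least $\beta$ and exceed $n-1$.

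In a state with $a=1$, both policies schedule exactly when $d\ge n$. Either decision leaves $d\le n-1$, so both policies then idle until the next arrival. After the first arrival, the policy with thresholds $\bar D_a$ therefore acts as $\pi_{\mathsf D}$ does and attains the minimum in \eqref{bell}.

The expected number of decisions before the first arrival is $1/\lambda$. In those slots $d(t)\le d(1)$, so by \eqref{gap0} and \eqref{gap1} each decision exceeds the minimum by at most $d(1)/\lambda+2m$. The two sides of \eqref{tele} thus differ by an amount bounded in $\tau$, and the average cost is $\hat J^*$. $\hfill\blacksquare$

\end{document}
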